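\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\I}{\mathbf{I}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\val}{\mathrm{val}}

\title{A Differentially Private Mechanism for Conjunctive Queries\\ with Optimality Ratio $1+\eta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong and Yi showed that the result size of a full conjunctive query can be released under differential privacy with an error that, on every instance, is within a constant factor of the best possible on a constant-radius neighborhood of that instance. We bring this factor down to $1+\eta$, for any $\eta>0$. The radius grows as $\eta$ shrinks but remains independent of the data, and the running time is polynomial with an exponent that depends only on the query. We also show that the factor $1$ cannot be attained.
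\end{abstract}

\section{Introduction}
\label{sec:intro}

Counting the results of a join is a basic task in \textit{differential privacy (DP)}~\cite{DMNS}. We are given a conjunctive query (CQ) $q$ and a database instance $\I$ of size $N$, and want to publish an estimate of $|q(\I)|$. Write $d(\I,\I')$ for the least number of insertions, deletions and substitutions of private tuples that lead from $\I$ to $\I'$, and call two instances \textit{neighbors} if their distance is $1$. A mechanism $\M$ is \textit{$\eps$-DP} if
\[
\Pr[\M(\I)\in Y]\le e^{\eps}\Pr[\M(\I')\in Y]
\]
for all neighbors $\I,\I'$ and all measurable $Y\subseteq\mathbb{R}$. Its error on $\I$ is
\[
\Err(\M,\I)=\sqrt{\E\left[(\M(\I)-|q(\I)|)^2\right]}.
\]

\subsection{Neighborhood Optimality and Its Ratio}

A single tuple can take part in arbitrarily many join results, so the worst-case error is usually infinite. Comparing mechanisms on one instance at a time is not informative either, since a constant mechanism is exact on some instances. Following Asi and Duchi~\cite{AD1,AD2}, Dong and Yi~\cite{DY} therefore require the competing mechanism to do well on a whole neighborhood.

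\begin{definition}[\cite{AD2,DY}]
\label{def:opt}
An $\eps$-DP mechanism $\M$ is \textit{$(r,c)$-neighborhood optimal} if, for each instance $\I$ and each $\eps$-DP mechanism $\M'$, some $\I'$ with $d(\I,\I')\le r$ satisfies $\Err(\M,\I)\le c\cdot\Err(\M',\I')$.
\end{definition}

We call $r$ the \textit{radius} and $c$ the \textit{optimality ratio}. The main theorem of~\cite{DY} gives, for every full CQ, a polynomial-time mechanism for which both are independent of the data. If $q$ has $n$ private atoms, the ratio obtained there (Theorem~4.7 and Lemma~4.8 of~\cite{DY}) is
\[
c=\frac{20\sqrt{1+e^\eps}}{\eps}\left(\frac{40(n-1)}{\eps\, e^{1-\eps/10}}\right)^{n-1}.
\]
For the triangle query with $\eps=1$, this is about $4\times10^4$. The second factor is the price of approximating the smooth sensitivity~\cite{NRS}. The first would remain even if the smooth sensitivity were computed exactly. This leaves the question of how much of the loss is inherent in having one mechanism compete on all neighborhoods at once.

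\subsection{Ratio $1+\eta$ for Full CQs}

Our main result is that almost none of it is.

\begin{theorem}
\label{th:main}
Let $q$ be a full CQ, possibly with self-joins and inequalities. For any $\eps>0$ and $0<\eta\le1$, there are a constant $r=r(q,\eps,\eta)$ and an $\eps$-DP mechanism $\M$ that is $(r,1+\eta)$-neighborhood optimal. It runs in time $K\cdot N^{O(1)}$, where $K$ depends only on $q,\eps,\eta$ and the exponent depends only on $q$.
\end{theorem}

The guarantee holds on every instance and has no additive term. The competitor has the same $\eps$, may be biased, and may be designed for the neighborhood at hand. The mechanism is also $(n,O(1))$-neighborhood optimal, with a constant that depends on $q,\eps,\eta$. The price of the ratio $1+\eta$ is a much larger radius than in~\cite{DY}: for fixed $q$ and $\eps$, our bound on $r$ is doubly exponential in $\mathrm{poly}(1/\eta)$. The theorem thus settles which ratios are achievable, but the mechanism is not meant for practical use.

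To reach this ratio, the shape of the noise has to adapt to the instance, as well as its magnitude.

\begin{example}
Let $q=R_1(x_1)\Join R_2(x_1,x_2)$ with $R_2$ public, so that each tuple of $R_1$ contributes its degree in $R_2$. If very many values have degree $P$ and the rest have degree $0$, the problem is a scaled count, which calls for geometric noise~\cite{GRS}. If every degree up to a large $P$ is common, it calls for staircase noise~\cite{GV}. If only one value has a nonzero degree, the problem is to release a single bit, and the output should be pulled towards the midpoint of the two answers. These situations can be mixed. When $R_2$ is private, it is also secret which of them we are in.
\end{example}

In Section~\ref{sec:profile} we summarize the surroundings of an instance by a random \textit{profile} of constant size. The profile lists the step sizes that many tuples can produce, and it tracks individually a bounded set of exceptional tuples. It has two properties. First, neighbors have nearly the same distribution of profiles. Second, the model that a profile describes has an almost exact copy near the instance. In Section~\ref{sec:opt} we find the best noise for this model by a linear program. The second property shows that no competitor can do noticeably better. The first, with a small admixture of heavy-tailed noise, gives $\eps$-DP.

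\subsection{Lower Bounds}

In Section~\ref{sec:lower} we show that $\eta$ cannot be removed, and that the radius has to depend on it.

\begin{theorem}
\label{th:lower}
Let $q$ be any self-join-free full CQ, without constants or predicates, that has a private atom. Every $(r,c)$-neighborhood optimal $\eps$-DP mechanism for $q$ with $r\ge1$ has
\[
c^2\ge 1+\frac{1}{4(1+e^\eps)r^2}.
\]
\end{theorem}

For these queries, the ratios achievable with a constant radius are therefore exactly those greater than $1$. We also show that for a two-way join, every unbiased mechanism has $c\ge1/\sinh(\eps/2)$, which is about $2/\eps$ for small $\eps$, whatever the constant radius. So Theorem~\ref{th:main} cannot be obtained by adding zero-mean noise calibrated to a better sensitivity measure.

\subsection{Related Work}

The closest work is that of Dong and Yi~\cite{DY}, whose setting we keep. Their mechanism extends residual sensitivity~\cite{DYrs}, which, like elastic sensitivity~\cite{JNS}, is an efficiently computable upper bound on smooth sensitivity~\cite{NRS}. We use their lower bound in terms of local sensitivity at a distance, and our derivatives play the role of their residual queries. For general functions, the inverse sensitivity mechanism~\cite{AD1,AD2} and its piecewise Laplace refinement~\cite{Durfee} are nearly instance-optimal, with constant or logarithmic losses. Under user-level DP, mechanisms are compared on neighborhoods formed by deletions~\cite{R2T,FDY}, which is a different benchmark.

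Sharp constants are known for more restricted problems. The geometric mechanism is optimal for a single count~\cite{GRS}, and the staircase mechanism is the optimal way to add noise for a given global sensitivity~\cite{GV}. Recently, Takakura~\cite{Takakura} attained the exact local minimax constant, as the data size tends to infinity, for means, variances and covariances of bounded data. Those statistics behave locally like a bounded sum, so that staircase noise is the right choice. For joins there is no single local problem of this kind. We know of no earlier mechanism, efficient or not, whose ratio approaches $1$ for all full CQs.

Several of our tools are borrowed. Heavy-tailed noise at a smooth scale is from~\cite{NRS}. Mixing in a distribution of full support to obtain pure DP is a known device~\cite{BV,LWMW}; in our case that distribution has to depend on the instance. Averaging a competitor over translations is the Hunt--Stein argument from statistics, a version of which appears in~\cite{GV}. Cutting a growing set at a random layer is the shifting idea of Baker~\cite{Baker}.

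\section{Preliminaries}

\subsection{Conjunctive Queries as Polynomials}

A full CQ is a join $R_1(\x_1)\Join R_2(\x_2)\Join\cdots$ with no projection, in which relation names may repeat and every atom has at least one variable. Values come from a countably infinite domain, which we identify with $\mathbb{Q}$. We allow inequalities between variables, and also comparisons in the order of $\mathbb{Q}$. Each relation is either public or private, and $n\ge1$ is the number of atoms over private relations. We write $[k]=\{1,\dots,k\}$.

Neighbors agree on the public relations, so we fix these. Let $U_R$ be the set of all possible tuples of a private relation $R$, and let $U$ be the disjoint union of the $U_R$. An instance is then a finite set $\I\subseteq U$, and a substitution exchanges two tuples of the same $U_R$. We write $\I+t$ and $\I-t$ for adding and removing a tuple, and $\oplus$ for symmetric difference.

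Consider the valuations that satisfy the public atoms and the predicates. Let $\mu(W)$ count those that map the set of private atoms onto $W\subseteq U$. Then
\begin{equation}
\label{eq:poly}
f(\I):=|q(\I)|=\sum_{W\subseteq\I}\mu(W),\qquad \mu\ge0,\qquad \mu(W)=0\text{ if }|W|>n.
\end{equation}
If $\mu(W)=0$ for all $W\ne\emptyset$, the answer depends only on public data and is released exactly. We assume from now on that this is not the case. For a finite $S\subseteq U$, define the \textit{derivative}
\[
\partial_Sf(\I)=\sum_{W:\,S\subseteq W\subseteq\I\cup S}\mu(W).
\]
We abbreviate $\partial_{\{t\}}$ to $\partial_t$ and $\partial_{\{s,t\}}$ to $\partial_{st}$. Thus $\partial_tf(\I)=f(\I+t)-f(\I-t)$. A derivative is nondecreasing in $\I$, does not depend on $\I\cap S$, and vanishes when $|S|>n$. It is an integer of size $N^{O(1)}$, so the maxima of derivatives taken below exist.

\begin{lemma}
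\label{lm:calc}
The following hold for finite subsets of $U$.
\begin{enumerate}
\item[(a)] If $Q\subseteq S$, then $\partial_Sf(\I)\le\partial_Qf(\I\cup S)$.
\item[(b)] $\partial_Qf(\I\oplus X)=\sum_{S\subseteq X\setminus Q}(-1)^{|S\cap\I|}\,\partial_{Q\cup S}f(\I)$.
\item[(c)] $\sum_{s\in\Z-t}\partial_{st}f(\Z)\le(n-1)\,\partial_tf(\Z)$.
\item[(d)] If $\I_1,\I_2\subseteq\Z$, then $|\partial_Qf(\I_1)-\partial_Qf(\I_2)|\le\sum_{s\in(\I_1\oplus\I_2)\setminus Q}\partial_{Q+s}f(\Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), each $W$ counted on the left is counted on the right. In (b), a set $W\supseteq Q$ contributes $\mu(W)\prod_{s\in W\setminus Q}\mathbf{1}[s\in\I\oplus X]$ to the left side. Write each factor as $\mathbf{1}[s\in\I]\pm\mathbf{1}[s\in X]$, with the minus sign when $s\in\I$, and expand. In (c), each $W$ counted by $\partial_tf(\Z)$ has at most $n-1$ elements besides $t$. In (d), a set $W$ counted in just one of the two derivatives lies in $\Z\cup Q$ and meets $(\I_1\oplus\I_2)\setminus Q$.
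\end{proof}

\subsection{The Local Minimax Error}

The benchmark behind Definition~\ref{def:opt} is
\[
\OPT_r(\I)=\inf_{\M'\ \eps\text{-DP}}\ \sup_{\I':\,d(\I,\I')\le r}\Err(\M',\I').
\]
If $\Err(\M,\I)<c\cdot\OPT_r(\I)$ for all $\I$, then $\M$ is $(r,c)$-neighborhood optimal. Conversely, $(r,c)$-neighborhood optimality implies $\Err(\M,\I)\le c\cdot\OPT_r(\I)$.

Let $B_k(\I)=\{\I\oplus X:|X|\le k\}$. Its members are within distance $k$ of $\I$, and all neighbors of $\I$ lie in $B_2(\I)$. Put
\[
L_k(\I)=\max_{t\in U}\ \max_{\I'\in B_k(\I)}\partial_tf(\I').
\]

\begin{lemma}[\cite{Vadhan,DY}]
\label{lm:twopoint}
$L_k(\I)\le2\sqrt{1+e^\eps}\cdot\OPT_{k+1}(\I)$.
\end{lemma}

\begin{proof}
There are neighbors $\I_1,\I_2\in B_{k+1}(\I)$ whose answers differ by $L=L_k(\I)$. Let $p$ be the probability that $\M'(\I_1)$ is at distance less than $L/2$ from $f(\I_1)$. Then $\M'$ errs by at least $L/2$ with probability $1-p$ on $\I_1$, and with probability at least $e^{-\eps}p$ on $\I_2$. One of these is at least $1/(1+e^\eps)$.
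\end{proof}

\subsection{Parameters}
\label{sec:param}

We use the probability density
\[
h(z)=\frac{\eps}{16}\left(1+\frac{\eps|z|}{24}\right)^{-4},\qquad\text{for which}\quad\int z^2h(z)\,dz=(24/\eps)^2 .
\]
The constants below depend only on $n,\eps,\eta$, and are chosen in the order given. First take $\alpha\le2/\eps$, the reciprocal of an integer, such that
\begin{equation}
\label{eq:alpha}
4(1+e^\eps)\left(4\alpha^2+e^{\eps/3}\alpha\,(24/\eps)^2\right)\le\eta .
\end{equation}
Let $D_0=\sqrt{6(1+2/\eps^2)/(\eps\alpha)}$. Next take $\theta\le1/10$, also the reciprocal of an integer, such that
\begin{equation}
\label{eq:theta}
4\theta D_0\le\frac{\eps\alpha}{6},\qquad(e^\eps+16)\theta\le\frac{\eps\alpha}{3}\,h(2D),\qquad\text{where }D=D_0+1+\frac2\eps\ln\frac1{\alpha\theta}.
\end{equation}
This is possible because $1/h(2D)$ is only polylogarithmic in $1/\theta$. Then set
\begin{gather*}
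\delta=\alpha^2\theta,\qquad\gamma=\alpha\theta,\qquad m=2/\gamma,\qquad\kappa=8/\gamma,\qquad\beta=\min\{\gamma/8,\ \eps/42\},\\
C=n(1+1/\delta),\qquad H=(C+1)(\kappa+1).
\end{gather*}
Here $\delta$ will be the resolution of a profile and $\gamma$ its failure probability. Finally, define
\[
b_1=\left\lceil\left(\frac{100\cdot2^n\,mCH}{\delta\beta}\right)^{4}\right\rceil,\qquad b_{i+1}=b_i^{8n+2},\qquad\rho=b_{H+2}.
\]
We refer to the indices $i\in[H]$ as \textit{levels}.

\section{Profiles for Full CQs}
\label{sec:profile}

\subsection{A Smooth Scale}

We first need a unit in which all first derivatives on $B_\rho(\I)$ are at most $1$. Computing $L_\rho(\I)$ from its definition would put $\rho$ into the exponent of the running time, so we use a substitute.

Let $T_k(\I)$ be the maximum over $t$ of the sum of the $k$ largest values $\partial_{S+t}f(\I)$, where $S$ ranges over the sets disjoint from $\I+t$. With $k_0=(\rho+1)^n$, define
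\[
\Psi(\I)=3\max_{S\ne\emptyset}\rho^{|S|-1}\partial_Sf(\I),\qquad
\sigma(\I)=\max_{i\ge0}\ e^{-\beta i/4}\min\{\Psi(\I),\,T_{2^ik_0}(\I)\}.
\]
The radius in Theorem~\ref{th:main} will be
\begin{equation}
\label{eq:r}
r=1+n\,2^{i^*}k_0,\qquad\text{where }i^*=\lceil(4/\beta)\ln(3\rho^n)\rceil .
\end{equation}

\begin{lemma}
\label{lm:scale}
The maximum defining $\sigma(\I)$ is attained at some $i\le i^*$, and
\[
0<L_\rho(\I)\le\sigma(\I)\le\min\{L_{r-1}(\I),\ 3\rho^nL_{n-1}(\I)\}.
\]
Moreover, $\sigma(\I')\le e^\beta\sigma(\I)$ for any neighbors $\I,\I'$.
\end{lemma}

\begin{proof}
Lemma~\ref{lm:calc}(a) gives $0<\Psi(\I)\le3\rho^nL_{n-1}(\I)$. For $|X|\le\rho$, Lemma~\ref{lm:calc}(b) gives
\[
\partial_tf(\I\oplus X)\le\partial_tf(\I\cup X)=\sum_{S\subseteq X\setminus(\I+t)}\partial_{S+t}f(\I).
\]
The sum has at most $k_0$ nonzero terms, so it is at most $T_{k_0}(\I)$. It is also at most $\sum_j\binom\rho j\rho^{-j}\Psi(\I)/3\le\Psi(\I)$. Hence the term $i=0$ in $\sigma(\I)$ is at least $L_\rho(\I)$. The terms with $i\ge i^*$ are at most $\Psi(\I)/(3\rho^n)\le L_{n-1}(\I)\le L_\rho(\I)$, so the maximum is attained by $i^*$. Inserting the at most $k$ sets that contribute to $T_k(\I)$ shows that $T_k(\I)\le L_{nk}(\I)$. This proves the displayed inequalities.

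For smoothness, first let $\I'=\I\oplus\{s\}$. If $s\in S$, then $\partial_Sf$ does not change, and otherwise it changes by $\partial_{S+s}f(\I)$. So $\Psi(\I')\le(1+1/\rho)\Psi(\I)\le e^{\beta/4}\Psi(\I)$.

Next, for $S$ disjoint from $\I'+t$, the value $\partial_{S+t}f(\I')$ is the total weight of the sets $W\ni t$ with $W\setminus(\I'+t)=S$. For each such $W$, the set $W\setminus(\I+t)$ is $S+s$ or $S-s$. So $T_k(\I')\le T_{2k}(\I)$.

Thus term $i$ of $\sigma(\I')$ is at most $e^{\beta/2}$ times term $i+1$ of $\sigma(\I)$. Any neighbor is reached by at most two such steps.
\end{proof}

In the rest of this section, $\tau$ is a number with $\tau\ge\sigma(\I)$, and $g=f/\tau$. Then
\begin{equation}
\label{eq:unit}
0\le\partial_tg(\I')\le1\qquad\text{for all }t\in U\text{ and }\I'\in B_\rho(\I).
\end{equation}

\subsection{Scores and Stable Selection}

The derivative of a tuple may depend on other tuples. We therefore measure how many changes it takes to bring a derivative into a given range. Fix a level $i$, a set $Q$ of one or two tuples, and a $b_i$-Lipschitz function $\varphi:[0,\infty)\to[0,4]$. The \textit{cost} of a finite set $X\subseteq U$ is
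\[
|X|/b_i^2+\varphi\big(\partial_Qg(\I\oplus X)\big).
\]
Let $\Gamma(Q)$ be the union of all $S\subseteq U\setminus Q$ with $\partial_{Q\cup S}\,g(\I)\ge1/b_{H+1}$. The \textit{score} $\score_i(Q,\varphi)\in[0,4]$ is the least cost of a set $X\subseteq\Gamma(Q)$. The restriction to $\Gamma(Q)$ makes the score easy to compute, and it loses little.

\begin{lemma}
\label{lm:score}
We have $|\Gamma(Q)|\le n2^nb_{H+1}$. The score exceeds the cost of any finite $X\subseteq U$ by at most $1/b_i^2$. If $\I,\I'$ are neighbors and $\tau\ge\max\{\sigma(\I),\sigma(\I')\}$, then their scores differ by at most $3/b_i^2$.
\end{lemma}

\begin{proof}
Suppose that $2^nb_{H+1}+1$ sets $S$ meet the threshold. Let $\Z\in B_\rho(\I)$ be the union of $\I$, $Q$ and these sets, and let $t\in Q$. The derivatives $\partial_{Q\cup S}\,g(\I)$ of these sets add up to more than $2^n$. But each $W$ counted in them is counted at most $2^n$ times, and is also counted in $\partial_tg(\Z)\le1$. This contradiction bounds $|\Gamma(Q)|$.

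Let $\score^*$ be the infimum of the cost over all finite $X$. Only sets with $|X|\le4b_i^2$ matter. Replacing such an $X$ by $X\cap\Gamma(Q)$ removes at most $(4b_i^2+1)^n\le b_i^{3n}$ nonzero terms from the expansion in Lemma~\ref{lm:calc}(b), each smaller than $1/b_{H+1}$ in absolute value. The cost rises by at most $b_i^{3n+1}/b_{H+1}\le1/b_i^2$. Hence the score lies in $[\score^*,\score^*+1/b_i^2]$. Replacing $X$ by $X\oplus\I\oplus\I'$ shows that $\score^*$ changes by at most $2/b_i^2$ between neighbors.
\end{proof}

We use two kinds of scores. A \textit{type} is a pair $c=(R,a)$, where $R$ is a private relation of $q$ and $a\in\{0,\delta,2\delta,\dots,1\}$. There are at most $C$ types. (We take $U$ to consist of the relations mentioned in $q$; the others affect neither $f$ nor $\OPT_r$.) The \textit{type score} of $t\in U_R$ is
\[
v_{c,i}(t)=\score_i\big(\{t\},\ y\mapsto\min\{4,|y-a|/\delta\}\big),
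\]
and $v_{c,i}(t)=4$ for $t\notin U_R$. It is small when a few changes bring the derivative of $t$ close to $a$. For a finite $J\subseteq U$, the \textit{influence score} of $s\notin J$ is
\[
v_{J,i}(s)=\min_{j\in J}\ \score_i\big(\{j,s\},\ y\mapsto\max\{0,4-b_iy\}\big),
\]
and $v_{J,i}(s)=4$ if $s\in J$ or $J=\emptyset$. It is small when $s$ can noticeably affect the derivative of a member of $J$. Few tuples can do so:

\begin{lemma}
\label{lm:influence}
At most $nb_i|J|$ tuples $s$ have $v_{J,i}(s)<2$.
\end{lemma}

\begin{proof}
Otherwise, for some $j\in J$, there are $nb_i$ tuples $s$, each with a set $X_s$ such that $|X_s|<2b_i^2$ and $\partial_{js}g(\I\oplus X_s)>2/b_i$. Add all these tuples and sets to $\I$ to get $\Z\in B_\rho(\I)$. By monotonicity, $\sum_s\partial_{js}g(\Z)>2n$. This contradicts Lemma~\ref{lm:calc}(c) and \eqref{eq:unit}.
\end{proof}

We want to collect the tuples of small score. A common threshold would be unstable, because $b_i^3$ scores may each move by $3/b_i^2$. Independent choices save a square root. For $v:U\to[0,4]$, let $\Sel(v)$ be the random set that contains each $t$ independently with probability $\cos^2\vartheta_t$, where
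\[
\vartheta_t=\frac\pi2\min\{1,\max\{0,v(t)-1\}\}.
\]
It contains every tuple with $v(t)\le1$ and none with $v(t)\ge2$.

\begin{lemma}
\label{lm:select}
Suppose that each of $v,v'$ is below $2$ on at most $b^3$ tuples, and that $|v-v'|\le3/b^2$ everywhere. Then $\Sel(v)$ and $\Sel(v')$ are at total variation distance at most $7/\sqrt b$.
\end{lemma}

\begin{proof}
For distributions $p,p'$, Cauchy--Schwarz bounds the squared total variation distance by $1-\big(\sum\sqrt{pp'}\big)^2$. Here $\sum\sqrt{pp'}=\prod_t\cos(\vartheta_t-\vartheta'_t)$. So the squared distance is at most
\[
\sum_t\sin^2(\vartheta_t-\vartheta_t')\le2b^3\left(\frac{3\pi}{2b^2}\right)^2\le\frac{49}b.\qedhere
\]
\end{proof}

\subsection{Drawing a Profile}

The \textit{profile} $\pi=(\tau,A,J,G)$ of $\I$ is drawn as follows.
\begin{enumerate}
\item Draw $\tau$ uniformly from $[\sigma(\I),2\sigma(\I)]$, and let $g=f/\tau$.
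\item Draw $u$ uniformly from $[2,3]$. Call a type $c$ \textit{crowded} at level $i$ if at least $b_i^3$ tuples have $v_{c,i}(t)\le u$. Let $\last(c)$ be the highest level at which $c$ is crowded, or $0$ if there is none.
\item Cut $[H]$ into $C+1$ blocks of $\kappa+1$ consecutive levels. Let $\{i_0,\dots,i_0+\kappa\}$ be the first block that contains no $\last(c)$. The set of \textit{popular} types is $A=\{c:\last(c)>i_0+\kappa\}$.
\item Let $J_{i_0}=\bigcup_{c\notin A}\Sel(v_{c,i_0})$. For $i=i_0+1,\dots,i_0+\kappa$, let $J_i=J_{i-1}\cup\Sel(v_{J_{i-1},i})$.
\item Draw $\ell$ uniformly from $\{i_0,\dots,i_0+\kappa-1\}$. The set of \textit{exceptional} tuples is $J=J_\ell$.
\item For each $S\subseteq J$ with $1\le|S|\le n$, let $g_S$ be $\partial_Sg(\I\setminus J)$ plus independent noise, uniform on $[-\xi,\xi]$, where $\xi=\delta/(2b_\ell^{4n})$. For $x\subseteq J$, let $G(x)$ be $\sum_{S\subseteq x}g_S$ rounded to the nearest multiple of $\delta$.
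\end{enumerate}

The empty block in Step~3 ensures that each popular type has far more candidate tuples than $J$ has members. This will matter in Section~\ref{sec:embed}.

A type $c\notin A$ has $\last(c)<i_0$, so it is not crowded at level $i_0$. Hence $|J_{i_0}|\le Cb_{i_0}^3<b_{i_0}^4$. By induction and Lemma~\ref{lm:influence}, every function given to $\Sel$ at level $i$ is below $2$ on at most $b_i^3$ tuples, and
\begin{equation}
\label{eq:size}
|J_i|<b_i^4 .
\end{equation}
Step~6 therefore involves at most $b_\ell^{4n}$ sets $S$. Lemma~\ref{lm:calc}(b) with $Q=\emptyset$ now gives
\begin{equation}
\label{eq:G}
\Big|G(x)-\big(g((\I\setminus J)\cup x)-g(\I\setminus J)\big)\Big|\le\delta\qquad\text{for all }x\subseteq J.
\end{equation}

We can now prove the first of the two properties of profiles.

\begin{lemma}
\label{lm:stable}
The profiles of two neighbors $\I,\I'$ can be coupled so that they are equal with probability at least $1-\gamma$.
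\end{lemma}

\begin{proof}
We couple the two runs step by step, assuming at each step that they have agreed so far.

By Lemma~\ref{lm:scale}, the two distributions of $\tau$ overlap in mass at least $2e^{-\beta}-1$. So Step~1 fails with probability at most $2\beta$.

Use the same $u$ in Step~2. By Lemma~\ref{lm:score}, if $c$ is crowded at level $i$ for one instance with threshold $u$, then it is crowded for the other with threshold $u+3/b_i^2$. So all the decisions agree, and with them $i_0$ and $A$, except with probability $3CH/b_1^2$.

Step~4 makes at most $C+\kappa$ selections. By Lemmas~\ref{lm:score} and~\ref{lm:select}, each can be coupled with failure probability at most $7/\sqrt{b_1}$.

Use the same $\ell$ in Step~5. The $\kappa$ layers $J_{i+1}\setminus J_i$ are disjoint and $|\I\oplus\I'|\le2$. So, except with probability $2/\kappa$, no tuple of $\I\oplus\I'$ lies in $J_{\ell+1}\setminus J_\ell$. Assume this is so.

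Consider a set $S$ of Step~6, a tuple $j\in S$, and a tuple $s\in(\I\oplus\I')\setminus J$. Then
\[
\partial_{S+s}\,g(\I\cup\I')\le\partial_{js}\,g(\I\cup\I'\cup S)<4/b_{\ell+1}.
\]
The first inequality is Lemma~\ref{lm:calc}(a). If the second failed, then, since $\I\cup\I'\cup S\in B_{n+1}(\I)$, Lemma~\ref{lm:score} would give $v_{J,\ell+1}(s)\le(n+2)/b_{\ell+1}^2\le1$, and $s$ would belong to $J_{\ell+1}$. By Lemma~\ref{lm:calc}(d) with $\Z=\I\cup\I'$, the numbers $\partial_Sg(\I\setminus J)$ and $\partial_Sg(\I'\setminus J)$ thus differ by at most $8/b_{\ell+1}$. So all the $g_S$ can be made equal, except with probability
\[
b_\ell^{4n}\cdot\frac{8/b_{\ell+1}}{2\xi}=\frac8{\delta b_\ell^2}\le\frac8{b_1}.
\]

In total, the failure probability is at most
\[
2\beta+\frac2\kappa+\left(\frac{3CH}{b_1^2}+\frac{7(C+\kappa)}{\sqrt{b_1}}+\frac8{b_1}\right)\le\frac\gamma4+\frac\gamma4+\frac\gamma2.\qedhere
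\]
\end{proof}

\subsection{The Model of a Profile}
\label{sec:embed}

A profile describes a simplified database. A \textit{state} is a pair $\omega=(x,\kk)$, where $x\subseteq J$ is the set of exceptional tuples present and $\kk\in\mathbb{Z}^A$ has one counter for each popular type. Its value is
\[
F(x,\kk)=G(x)+\sum_{c=(R,a)\in A}a\,k_c .
\]
An \textit{$R$-insertion} either adds to $x$ a new tuple of $J\cap U_R$, or increases by one the counter of a type $(R,a)\in A$. Two states are \textit{adjacent} if they are equal, or one arises from the other by an insertion, or both arise from a common state by $R$-insertions with the same $R$. The last case models a substitution.

A \textit{move} is a triple $(x,x',\Delta)$ such that $\Delta=F(x',\kk')-F(x,\kk)$ for some adjacent states $(x,\kk)$ and $(x',\kk')$. There are finitely many moves, and $\Delta$ is always a multiple of $\delta$. The moves account for every actual change that preserves the profile:

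\begin{lemma}
\label{lm:move}
If $\pi$ is a possible profile of both of two neighbors $\I,\I'$, then it has a move $(\I\cap J,\ \I'\cap J,\ \Delta)$ with $|g(\I')-g(\I)-\Delta|\le4\delta$.
\end{lemma}

\begin{proof}
Let $\I_0=\I\cap\I'$, and suppose $\I=\I_0+s$ with $s\in U_R\setminus\I_0$. We claim that some $R$-insertion takes $\I_0\cap J$ to $\I\cap J$ and changes $F$ by $g(\I)-g(\I_0)=\partial_sg(\I)$, up to an error of $2\delta$. For $s\in J$, this follows from \eqref{eq:G}. For $s\notin J$, take the type $c=(R,a)$ with $a$ nearest to $\partial_sg(\I)$. Then $v_{c,i_0}(s)\le1/2$. So $c\in A$, since otherwise Step~4 would have put $s$ into $J$, and we can increase the counter of $c$.

The same claim holds for $\I'$, because $\pi$ is also a profile of $\I'$. An insertion or deletion needs one of the two claims. A substitution needs both, with the same $R$.
\end{proof}

The second property of profiles is a converse: a large part of the model occurs near $\I$. Let $\Omega$ be the set of states with $\kk\in\{0,\dots,m\}^A$.

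\begin{lemma}
\label{lm:embed}
Let $\pi$ be a possible profile of $\I$. There are instances $\I_\omega\in B_\rho(\I)$, for $\omega\in\Omega$, such that any adjacent $\omega,\omega'\in\Omega$ satisfy $d(\I_\omega,\I_{\omega'})\le1$, $|g(\I_{\omega'})-g(\I_\omega)|\le1$, and
\[
\Big|\big(g(\I_{\omega'})-g(\I_\omega)\big)-\big(F(\omega')-F(\omega)\big)\Big|\le10\delta .
\]
\end{lemma}

\begin{proof}
Each counter will be represented by $m$ tuples. These tuples may need other changes to bring their derivatives to the right value. We have to make all those changes at once, without disturbing $J$ or the other representatives.

\textit{Candidates.} Let $c=(R,a)\in A$ and $i=\last(c)$, so that $i\ge\ell+1$. Since $c$ is crowded at level $i$, there is a set $V_c\subseteq U_R$ of $b_i^3$ tuples $t$, each with a set $X_{c,t}$ such that
\begin{equation}
\label{eq:setup}
|X_{c,t}|\le3b_i^2,\qquad|\partial_tg(\I\oplus X_{c,t})-a|\le3\delta .
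\end{equation}
Let $\Z$ be the union of $\I$, $J$, all the $V_c$ and all the $X_{c,t}$. This adds at most $b_H^4+Cb_H^3(3b_H^2+1)\le\rho$ tuples to $\I$. For $s,t\in\Z$, put $w(s,t)=\partial_{st}g(\Z)$ if $s\ne t$, and $w(t,t)=1$. The matrix $w$ is symmetric and nonnegative. By Lemma~\ref{lm:calc}(c) and \eqref{eq:unit}, its row sums are at most $n$.

\textit{Pruning.} Keep only the changes that matter to $t$:
\[
Y_{c,t}=\{t\}\cup\{s\in X_{c,t}:w(s,t)\ge\delta/(3b_i^2)\}.
\]
Then $\sum_{s\in X_{c,t}\setminus Y_{c,t}}w(s,t)\le\delta$. By the bound on row sums, a fixed $s$ lies in $Y_{c,t}$ for at most $3nb_i^2/\delta$ tuples $t\in V_c$. So for $t$ uniform in $V_c$,
\begin{equation}
\label{eq:spread}
\Pr[s\in Y_{c,t}]\le\frac{3n}{\delta b_i}\le\frac{3n}{\delta b_{\ell+1}}\qquad\text{for every }s.
\end{equation}

\textit{Representatives.} For each $\lambda=(c,p)\in A\times[m]$, draw $t_\lambda$ uniformly from $V_c$, independently. Write $X_\lambda,Y_\lambda$ for $X_{c,t_\lambda},Y_{c,t_\lambda}$. The total interference is
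\[
\Xi=\sum_\lambda\sum_{s\in Y_\lambda}\Big(\sum_{j\in J}w(s,j)+\sum_{\lambda'\ne\lambda}w(s,t_{\lambda'})\Big).
\]
As $Y_\lambda$ is independent of $t_{\lambda'}$, the row sums together with \eqref{eq:size} and \eqref{eq:spread} give
\[
\E[\Xi]\le mC\cdot\frac{3n}{\delta b_{\ell+1}}\cdot n\,(b_\ell^4+mC)\le\delta .
\]
Fix an outcome with $\Xi\le\delta$. Since $w(t,t)=1>\delta$, the $t_\lambda$ are distinct and lie outside $J$. Let $T$ be the set of all $t_\lambda$, let $Y=\bigcup_\lambda Y_\lambda$, and define
\[
\I_{(x,\kk)}=\big((\I\oplus Y)\setminus(J\cup T)\big)\ \cup\ x\ \cup\ \{t_{(c,p)}:c\in A,\ p\le k_c\}.
\]
These instances are subsets of $\Z$. They differ from $\I$ only within $J\cup Y$, which has at most $\rho$ elements. An $R$-insertion within $\Omega$ inserts exactly one tuple of $U_R$, and by \eqref{eq:unit} it raises $g$ by an amount in $[0,1]$.

\textit{Accuracy.} Suppose the inserted tuple is $t_\lambda$, of type $(R,a)$. Apart from $t_\lambda$ itself, $\I_\omega$ and $\I\oplus X_\lambda$ differ only within
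\[
(X_\lambda\setminus Y_\lambda)\ \cup\ J\ \cup\ \bigcup_{\lambda'\ne\lambda}Y_{\lambda'} .
\]
By Lemma~\ref{lm:calc}(d), the derivatives of $t_\lambda$ at these two instances differ by at most $\delta+\Xi$. With \eqref{eq:setup}, this gives $|\partial_{t_\lambda}g(\I_\omega)-a|\le5\delta$.

Suppose instead that the inserted tuple is $j\in J$. The instances $\I_{(x,\kk)}$ and $(\I\setminus J)\cup x$ differ only within $Y$, so the derivatives of $j$ at them differ by at most $\Xi$. With \eqref{eq:G}, this shows that $\partial_jg(\I_{(x,\kk)})$ is within $3\delta$ of $G(x+j)-G(x)$.

Finally, if two distinct states of $\Omega$ arise from a common state by $R$-insertions, that state is their coordinatewise minimum and lies in $\Omega$. The two instances then differ by one substitution in $R$. Their values of $g$ differ by a difference of two numbers in $[0,1]$, and the two errors add up to at most $10\delta$.
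\end{proof}

\subsection{Computing the Profile}

Although $U$ is infinite, the procedure has to look at only polynomially many tuples.

\begin{lemma}
\label{lm:time}
We can compute $\sigma(\I)$ and draw a profile in time $K\cdot N^{O(1)}$, where $K$ depends only on $q,\eps,\eta$ and the exponent only on $q$.
\end{lemma}

As is usual for mechanisms with continuous noise, we count operations on real numbers and draws from the uniform distribution at unit cost.

\begin{proof}
Call a value \textit{active} if it occurs in $q$, in $\I$ or in a public relation. Let $V$ be a finite set containing the active values. The order-preserving bijections of $\mathbb{Q}$ that fix $V$ pointwise preserve $\I$ and $\mu$. Under these maps, the sets of at most $n$ tuples fall into $(|V|+1)^{O(1)}$ orbits. Representatives can be listed by placing $O(1)$ new values in each gap of $V$. An orbit has one element if all its values lie in $V$, and is infinite otherwise.

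A single derivative $\partial_Sf(\I)$ is computed in time $N^{O(1)}$ by enumerating valuations, and it is constant on orbits. This gives $\Psi(\I)$, and also detects a constant $f$. For $T_k(\I)$, we take one $t$ from each orbit, add its values to $V$, and list the orbits of $S$, counting an infinite orbit $k$ times. Only $i\le i^*$ is needed for $\sigma(\I)$.

Given $Q$, add its values to $V$. The set $\Gamma(Q)$ is finite and invariant, so it can be found among the one-element orbits. Its size is a constant by Lemma~\ref{lm:score}. We obtain a score by trying all its subsets.

Type scores are constant on the orbits determined by the active values, so Step~2 needs one score per orbit, type and level. In each selection at level $i_0$, the tuples of score below $2$ form a finite invariant set, so they use only active values. If $J_{i-1}$ uses only active values, then $v_{J_{i-1},i}$ is also constant on these orbits, and the same follows for $J_i$. So Step~4 only scans tuples of active values. Step~6 needs constantly many derivatives.
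\end{proof}

\section{Neighborhood Optimality with Ratio $1+\eta$}
\label{sec:opt}

We now prove Theorem~\ref{th:main}. We first define the best noise for a profile and compare it with the local minimax error. We then build the mechanism and check its privacy, and finally bound its error.

\subsection{The Best Noise for a Profile}

Given $\pi$, consider families $(\nu_x)_{x\subseteq J}$ of functions $\nu_x:\mathbb{R}\to[0,1/\alpha]$ with the following properties.
\begin{enumerate}
\item[(N1)] Each $\nu_x$ is $\alpha^{-2}$-Lipschitz, is linear between consecutive multiples of $\delta$, and vanishes outside $[-D,D]$.
\item[(N2)] $1-e^{\eps/3}\alpha\le\int\nu_x\le1-\alpha$ for each $x$.
\item[(N3)] $\nu_x(z+\Delta)\le e^\eps\nu_{x'}(z)+(e^\eps+11)\theta$ for each move $(x,x',\Delta)$ and each $z\in\mathbb{R}$.
\end{enumerate}
Let $\val(\pi)$ be the minimum of $\max_x\int z^2\nu_x(z)\,dz$ over these families. Since $\Delta$ is a multiple of $\delta$, it is enough to impose (N3) at multiples of $\delta$. So this is a linear program of constant size in the values of the $\nu_x$ at the grid points. Let $(\nu_x^\pi)$ be an optimal solution, chosen by a fixed rule that looks only at $(A,J,G)$.

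\begin{lemma}
\label{lm:lp}
For every possible profile $\pi$ of $\I$, the program is feasible, and
\[
\val(\pi)\le\min\left\{\OPT_\rho(\I)^2/\tau^2,\ 2/\eps^2\right\}+\alpha^2 .
\]
\end{lemma}

\begin{proof}
Take the instances $\I_\omega$ of Lemma~\ref{lm:embed}. Suppose we have random variables $O_\omega$, for $\omega\in\Omega$, whose laws are within a factor $e^\eps$ of each other for adjacent states, and which satisfy $\E[(O_\omega-g(\I_\omega))^2]\le\mathcal{E}$. Adding Laplace noise of scale $1/\eps$ to $g(\I_\omega)$ gives such a family with $\mathcal{E}=2/\eps^2$. Any $\eps$-DP mechanism $\M'$ gives another, namely $O_\omega=\M'(\I_\omega)/\tau$. So it suffices to assume $\mathcal{E}\le2/\eps^2$ and construct a feasible solution of value at most $\mathcal{E}+\alpha^2$.

\textit{Smoothing.} Add to $O_\omega-g(\I_\omega)$ independent noise with the symmetric triangular density on $[-\alpha,\alpha]$. The resulting density $p_\omega$ is at most $1/\alpha$, is $\alpha^{-2}$-Lipschitz, and has second moment at most $\mathcal{E}+\alpha^2$. For adjacent states and all $z$, we have $p_\omega(z+g(\I_{\omega'})-g(\I_\omega))\le e^\eps p_{\omega'}(z)$. Since $\delta/\alpha^2=\theta$, Lemma~\ref{lm:embed} turns this into
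\begin{equation}
\label{eq:smoothed}
p_\omega\big(z+F(\omega')-F(\omega)\big)\le e^\eps p_{\omega'}(z)+10\theta .
\end{equation}

\textit{Averaging.} Let $p_x$ be the average of $p_{(x,\kk)}$ over $\kk\in\{0,\dots,m\}^A$. Consider a move $(x,x',\Delta)$. There is a vector $\mathbf{u}$ with at most two nonzero entries, each $\pm1$, such that for every $\kk$ the states $(x,\kk)$ and $(x',\kk+\mathbf{u})$ are adjacent and give this move. The second state leaves $\Omega$ for at most a fraction $2/(m+1)\le\gamma$ of the $\kk$ in the average. Apply \eqref{eq:smoothed} to the other $\kk$, and the bound $1/\alpha$ to these. As $\gamma/\alpha=\theta$,
\begin{equation}
\label{eq:averaged}
p_x(z+\Delta)\le e^\eps p_{x'}(z)+11\theta .
\end{equation}
The move occurs within $\Omega$, so Lemma~\ref{lm:embed} also gives $|\Delta|\le1+10\delta\le2$.

\textit{Cutting the tails.} Let
\[
\hat p_x(z)=\min\left\{p_x(z),\ \alpha^{-1}e^{-\eps\max\{0,|z|-D_0\}/2}\right\}.
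\]
The second function in the minimum changes by a factor of at most $e^\eps$ under a shift by $\Delta$, so \eqref{eq:averaged} also holds for $\hat p$. That function is $\alpha^{-2}$-Lipschitz because $\alpha\le2/\eps$, and hence so is $\hat p_x$. Also, $\hat p_x=p_x$ on $[-D_0,D_0]$, and $\hat p_x(z)\le\theta$ for $|z|\ge D-1$.

\textit{Discretizing.} Let $\tilde p_x$ be the linear interpolation of $\max\{0,\hat p_x-\theta\}$ at the multiples of $\delta$, and let $\nu_x=(1-\alpha)\tilde p_x$. Then (N1) holds. Since $\hat p_x$ varies by at most $\theta$ on each grid cell,
\[
\hat p_x-2\theta\le\tilde p_x\le\hat p_x\le p_x .
\]
So the value of the solution is at most $\mathcal{E}+\alpha^2$. At grid points we have $\hat p_{x'}\le\tilde p_{x'}+\theta$, so (N3) follows from \eqref{eq:averaged} for $\hat p$. Lastly, Markov's inequality, the choice of $D_0$ and \eqref{eq:theta} give
\[
1\ge\int\tilde p_x\ge1-\frac{2/\eps^2+1}{D_0^2}-4\theta D_0\ge1-\frac{\eps\alpha}3 .
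\]
This implies (N2), because $(1-\alpha)(1-\eps\alpha/3)\ge1-e^{\eps/3}\alpha$.
\end{proof}

\subsection{The Mechanism and Its Privacy}

On input $\I$, the mechanism $\M$ draws a profile $\pi$ and sets $x=\I\cap J$. Then it does one of two things.
\begin{itemize}
\item With probability $\int\nu^\pi_x$, it draws $z$ with density proportional to $\nu_x^\pi$ and outputs $f(\I)+\tau z$.
\item Otherwise, it draws $z$ with density $h$ and outputs $f(\I)+\sigma(\I)z$.
\end{itemize}
The profile is not released. The output has density $\bar\nu_\I+\chi_\I h_\I$, where
\[
\bar\nu_\I(y)=\E_\pi\left[\frac1\tau\,\nu^\pi_{\I\cap J}\Big(\frac{y-f(\I)}\tau\Big)\right],\qquad
h_\I(y)=\frac1{\sigma(\I)}\,h\Big(\frac{y-f(\I)}{\sigma(\I)}\Big),
\]
and $\chi_\I$ is the probability of the second branch. By (N2), $\alpha\le\chi_\I\le e^{\eps/3}\alpha$.

The first part of the density is private only up to a small additive error. The second part is private with room to spare, and this room absorbs the error.

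\begin{lemma}
\label{lm:dp}
$\M$ is $\eps$-DP.
\end{lemma}

\begin{proof}
Let $\I,\I'$ be neighbors, with scales $\sigma,\sigma'$. Up to a constant factor, $h_\I(y)$ equals $\sigma^3/(24\sigma/\eps+|y-f(\I)|)^4$. We have $|f(\I)-f(\I')|\le L_1(\I)\le\sigma$ and $e^{-\beta}\le\sigma'/\sigma\le e^\beta$. Hence
\[
\frac{h_\I(y)}{h_{\I'}(y)}\le e^{3\beta}\left(e^\beta+\frac\eps{24}\right)^4\le e^{7\beta+\eps/6}\le e^{\eps/3},
\]
and therefore
\begin{equation}
\label{eq:fallback}
\chi_\I h_\I\le e^{2\eps/3}\chi_{\I'}h_{\I'} .
\end{equation}

Now couple the profiles as in Lemma~\ref{lm:stable}. When they agree, take the move $(x,x',\Delta)$ of Lemma~\ref{lm:move}, and put $z=(y-f(\I'))/\tau$. Then $(y-f(\I))/\tau$ is within $4\delta$ of $z+\Delta$. By (N1) and (N3),
\[
\nu_x^\pi\Big(\frac{y-f(\I)}\tau\Big)\le\nu^\pi_x(z+\Delta)+4\theta\le e^\eps\nu^\pi_{x'}(z)+(e^\eps+15)\theta .
\]
The profiles disagree with probability at most $\gamma=\alpha\theta$, and the left side is always at most $1/\alpha$. Since $\tau\ge\sigma$, taking expectations gives
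\[
\bar\nu_\I(y)\le e^\eps\bar\nu_{\I'}(y)+(e^\eps+16)\theta/\sigma .
\]
If $|y-f(\I)|>2D\sigma$, then $\bar\nu_\I(y)=0$. Otherwise $h_\I(y)\ge h(2D)/\sigma$, and \eqref{eq:theta} bounds the last term by $(\eps\alpha/3)h_\I(y)$. In both cases,
\[
\bar\nu_\I(y)\le e^\eps\bar\nu_{\I'}(y)+\frac\eps3\,\chi_\I h_\I(y).
\]
Adding $\chi_\I h_\I$ to both sides and using \eqref{eq:fallback}, we get
\[
\bar\nu_\I+\chi_\I h_\I\le e^\eps\bar\nu_{\I'}+e^{\eps/3}\chi_\I h_\I\le e^\eps\left(\bar\nu_{\I'}+\chi_{\I'}h_{\I'}\right).\qedhere
\]
\end{proof}

\subsection{Optimality of the Mechanism}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Privacy is Lemma~\ref{lm:dp}. The running time follows from Lemma~\ref{lm:time}, since the linear program has constant size. Take $r$ from \eqref{eq:r}, and note that $r\ge\rho$. Then
\begin{align*}
\Err(\M,\I)^2&\le\E_\pi[\tau^2\val(\pi)]+\chi_\I\,(24/\eps)^2\sigma(\I)^2\\
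&\le\OPT_r(\I)^2+\left(4\alpha^2+e^{\eps/3}\alpha\,(24/\eps)^2\right)\sigma(\I)^2\\
&\le(1+\eta)\,\OPT_r(\I)^2 .
\end{align*}
The second line uses Lemma~\ref{lm:lp} and $\tau\le2\sigma(\I)$. The third uses \eqref{eq:alpha} and the bound
\[
0<\sigma(\I)\le L_{r-1}(\I)\le2\sqrt{1+e^\eps}\cdot\OPT_r(\I)
\]
from Lemmas~\ref{lm:scale} and~\ref{lm:twopoint}. Thus $\Err(\M,\I)<(1+\eta)\OPT_r(\I)$, as required.
\end{proof}

\paragraph{Remark 1}
The other bound in Lemma~\ref{lm:lp} gives $\Err(\M,\I)=O(\sigma(\I))$. By Lemmas~\ref{lm:scale} and~\ref{lm:twopoint}, $\sigma(\I)\le3\rho^nL_{n-1}(\I)=O(\OPT_n(\I))$. So $\M$ is also $(n,O(1))$-neighborhood optimal.

\paragraph{Remark 2}
For fixed $q$ and $\eps$, the parameters can be chosen so that $1/\alpha$, $1/\theta$, $1/\beta$, $H$ and $b_1$ are polynomial in $1/\eta$. Since $\ln\rho=(8n+2)^{H+1}\ln b_1$ and $r=\rho^{O(n/\beta)}$, the radius is at most $2^{2^{\mathrm{poly}(1/\eta)}}$.

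\paragraph{Remark 3}
The form of the predicates and of the domain was used only in Lemma~\ref{lm:time}. The rest of the proof relies on \eqref{eq:poly} and on the derivatives at each instance being bounded integers. So a mechanism with ratio $1+\eta$ exists for full CQs with arbitrary predicates over any countable domains, although we claim no running time for them.

\section{Lower Bounds}
\label{sec:lower}

\subsection{Ratio $1$ Is Unattainable}

A competitor that knows the neighborhood can shrink its output towards the answer at the center. A single mechanism cannot do this for all centers at once. To use this, we find instances on which the query is nearly a scaled count.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Call a real random variable $Z$ \textit{admissible} if $\Pr[Z\pm1\in Y]\le e^\eps\Pr[Z\in Y]$ for all measurable $Y$ and both signs. Let $V$ be the infimum of $\E[Z^2]$ over admissible $Z$. Laplace noise shows that $V$ is finite. An admissible $Z$ has $\Pr[|Z|<1/2]\le e^\eps\Pr[|Z|\ge1/2]$, so $V\ge1/(4(1+e^\eps))$. We prove that $c^2\ge1+V/r^2$.

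Let $R_1(\x_1)$ be a private atom whose set of variables is minimal under inclusion among the private atoms. Call its variables \textit{inner}, and the remaining $k\ge0$ variables \textit{outer}. Call an atom inner if all its variables are inner. By minimality, every private inner atom has exactly the variables $\x_1$.

Give the inner variables the range $[M]$ and the outer variables the range $[P]$. For $0\le j\le M$, let $\I_j$ be the instance in which $R_1$ holds the tuples $(i,\dots,i)$ for $i\in[j]$, and every other atom holds for all values in these ranges. For an instance $\I$ with the same public relations, let $f_0(\I)$ count the valuations of $\x_1$ that satisfy the inner atoms in $\I$ and give a value in $[M]$ to each inner variable that occurs in a non-inner atom. Then $f_0(\I_j)=j$ and $f(\I_j)=P^kj$. A tuple of a private inner atom determines the valuation, so $f_0$ changes by at most $1$ between neighbors.

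Let $d(\I,\I_j)\le r$. If the non-inner relations are unchanged, then $f(\I)=P^kf_0(\I)$. Each tuple inserted into or deleted from a non-inner relation fixes an outer variable, and so affects $O(P^{k-1})$ results. For fixed $M$ and $r$, we thus have
\[
f(\I)/P^k=f_0(\I)+O(1/P).
\]

Take an admissible $Z$ whose second moment $V'$ is close to $V$. We may assume that it has mean zero, since centering preserves admissibility. With $\lambda=r^2/(r^2+V')$, the competitor
\[
\M'(\I)=P^k\big(j+\lambda(f_0(\I)+Z-j)\big)
\]
is $\eps$-DP. Within distance $r$ of $\I_j$, it satisfies
\[
\E\big[(\M'(\I)/P^k-f_0(\I))^2\big]\le\lambda^2V'+(1-\lambda)^2r^2=\frac{r^2V'}{r^2+V'} .
\]
Let $\M$ be $(r,c)$-neighborhood optimal, and put $V^*=c^2r^2V/(r^2+V)$. It follows that for each $M$ we can choose $P$ so large that $\E[(\M(\I_j)/P^k-j)^2]\le V^*+1/M$ for all $j$.

Let $Z_M=\M(\I_j)/P^k-j$, with $j$ uniform in $\{0,\dots,M\}$. Consecutive instances $\I_j$ are neighbors, so every continuous $\psi:\mathbb{R}\to[0,1]$ satisfies
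\[
\E[\psi(Z_M\pm1)]\le e^\eps\,\E[\psi(Z_M)]+1/M .
\]
The $Z_M$ have bounded second moments, so a subsequence converges in distribution. Its limit is admissible by the last inequality, and has second moment at most $V^*$. Hence $V\le V^*$, which says that $c^2\ge1+V/r^2$.
\end{proof}

\subsection{Bias Is Necessary}

The mechanisms of~\cite{NRS,JNS,DYrs,DY} are unbiased, while ours is not. The next result shows that this difference cannot be avoided when $\eps$ is small.

\begin{theorem}
\label{th:bias}
Let $q=R_1(x_1)\Join R_2(x_1,x_2)$ with $R_1$ private. If an unbiased $\eps$-DP mechanism $\M$ for $q$ is $(r,c)$-neighborhood optimal for a constant $r$, then $c\ge1/\sinh(\eps/2)$.
\end{theorem}

\begin{proof}
Let $R_2=\{1\}\times[P]$. Let $R_1$ be empty in $\I$ and equal to $\{1\}$ in $\I'$. All answers within distance $r$ of $\I$ lie in $[0,P+r]$, so the constant mechanism $P/2$ shows that $\OPT_r(\I)\le P/2+r$.

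Let $\Lambda$ be the likelihood ratio of $\M(\I')$ to $\M(\I)$, evaluated at $\M(\I)$. It has mean $1$ and lies in $[e^{-\eps},e^\eps]$. From $\E[(e^\eps-\Lambda)(\Lambda-e^{-\eps})]\ge0$ we get $\mathsf{Var}[\Lambda]\le4\sinh^2(\eps/2)$. Unbiasedness and Cauchy--Schwarz then give
\[
P=\E[(\Lambda-1)\M(\I)]\le2\sinh(\eps/2)\cdot\Err(\M,\I)\le2\sinh(\eps/2)\cdot c\,(P/2+r).
\]
Letting $P\to\infty$ proves the claim.
\end{proof}

\section{Open Problems}

The radius needed for ratio $1+\eta$ is at least $\Omega(\eta^{-1/2})$ by Theorem~\ref{th:lower}, while our upper bound is doubly exponential. Is a radius polynomial in $1/\eta$ enough? The loss comes from the levels $b_i$, which we use to isolate the exceptional tuples from the rest. A related question is whether a small ratio can be reached at a practical cost, at least for common queries such as triangle counting. Finally, Theorem~\ref{th:lower} leaves open whether some nontrivial CQ with self-joins admits ratio exactly $1$.

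\end{document}
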